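# Exact interpolation on asymmetric data spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with normalized exponential basis functions accept an asymmetric dissimilarity δ. The known guarantee that they interpolate requires a parameter β that grows as the prototypes get closer, whereas ordinary Gaussian networks interpolate unconditionally. We prove that, on connected open sets of dimension at least two, unconditional interpolation fails at every β for the two standard asymmetric families. Gaussians whose width is a $C^\infty$ function of the center have this property only if the width is constant. A Bregman divergence with a $C^2$ generator has it only if the generator is quadratic. We then determine how many prototypes are needed for a failure. If δ is analytic with a non-degenerate Hessian, and its asymmetry appears at order $q$, then the smallest singular set in a compact domain has of the order of $\beta^{1-2/q}$ points as $\beta\to\infty$.

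## 1. Introduction

The Gaussian interpolation matrix is invertible for any distinct points of a Euclidean space and any width (Schoenberg, 1938; Micchelli, 1986). Courrieu (2005) replaced the squared distance by an almost arbitrary dissimilarity δ, which need not be symmetric. He proved that the matrix built from $e^{-\beta\delta}$ is invertible when $\beta>\ln(m-1)/s$, where $m$ is the number of prototypes and $s$ is their least dissimilarity. This leaves two questions. Can the unconditional Euclidean guarantee survive a loss of symmetry? If it cannot, what is the true condition on β?

For symmetric δ, such questions concern positive definiteness, and they have been much studied (e.g. Feragen, Lauze, & Hauberg, 2015). Without symmetry, the best studied case is that of center-dependent widths, which can improve accuracy and conditioning (Fornberg & Zuev, 2007). For a given set of points, small enough variations of the width preserve invertibility (Bozzini, Lenarduzzi, Rossini, & Schaback, 2004), and suitable random widths preserve it almost surely (Chiu, Ling, & McCourt, 2020). Particular singular matrices have also been constructed (Lee, Lee, Sunwoo, & Yoon, 2011; see Hon & Schaback, 2001, for unsymmetric collocation). These results leave open the possibility that some well-chosen rule for varying the width is safe for all data.

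We show that, in dimension at least two, no non-constant $C^\infty$ rule is safe, however slowly it varies (Theorem 1). The same holds for every non-quadratic Bregman divergence with a $C^2$ generator (Theorem 2). Both results hold at each single value of β. Theorem 3 answers the second question for all asymmetric analytic dissimilarities with a non-degenerate Hessian, on compact domains of dimension at least two. The spacing $s$ can be dropped altogether, and the least β beyond which every set of at most $m$ prototypes is safe has order exactly $m^{q/(q-2)}$, where $q\in\{3,5,7,\dots\}$ is the order of the asymmetry.

## 2. Problem statement

### 2.1. Interpolation matrix

Let $\chi=\{x_1,\dots,x_m\}$ be a set of distinct prototypes, and put
$$k(x,y)=e^{-\beta\delta(x,y)},\qquad K=(k(x_i,x_j)).$$
The matrix $G$ of Courrieu's network is $K$ with each row divided by its sum. Thus $G$ and $K$ are singular together, and we then call χ *singular*.

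**Definition 1.** A kernel is *unisolvent* on a set if no finite subset of that set is singular.

Multiplying $k$ by positive functions of $x$ alone or of $y$ alone does not change the sign of $\det K$, and we do this freely. Throughout, $O$ is a connected open subset of $\mathbb R^d$, with $d\ge2$.

### 2.2. Sign of the determinant

The following argument goes back to Mairhuber (1956).

**Lemma 1.** *If $k$ is continuous on a ball of $\mathbb R^d$ that contains no singular set of $m$ points, then $\det K$ has the same sign for all $m$-point subsets of the ball.*

**Proof.** Since $d\ge2$, the $m$-tuples of distinct points of the ball form a connected set. □

If $K$ is invertible, adding points $y_1,\dots,y_l$ to χ multiplies $\det K$ by $\det(k_\chi(y_i,y_j))$, where
$$k_\chi(x,y)=k(x,y)-\sum_{i,j}k(x,x_j)(K^{-1})_{ji}\,k(x_i,y).\tag{1}$$

## 3. Small polygons

Identify the plane with $\mathbb C$, and let $k$ be $C^\infty$ near $(0,0)$. Denote by $[i,j]$ the functional giving the coefficient of $z^i\bar z^j$ in the Taylor series at 0. Its complex conjugate is $[j,i]$. For linear combinations $\lambda,\mu$ of these functionals, put
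$$B(\lambda,\mu)=\lambda_x\mu_y\,k(x,y).$$
The determinant of $B$ on a space of functionals is always taken in a real basis, so its sign is well defined. The next lemma is an instance of the limits of coalescing points studied by de Boor and Ron (1990).

**Lemma 2.** *Let ψ be a local diffeomorphism with $\psi(0)=0$. Let $\mathcal L$ be spanned by the real and imaginary parts of $f\mapsto[j,0](f\circ\psi)$ for $0\le j<N/2$, together with the real part for $j=N/2$ if $N$ is even. If the determinant of $B$ on $\mathcal L$ is non-zero, then $\det K$ has the same sign for the $N$ points $\psi(\varepsilon e^{2\pi il/N})$, when ε is small.*

**Proof.** Consider the $j$-th discrete Fourier coefficient of the values of $f$ at these points, divided by $\varepsilon^j$. By Taylor's formula it tends to $[j,0](f\circ\psi)$ if $j<N/2$, and to $([j,0]+[0,j])(f\circ\psi)$ if $j=N/2$. The convergence is uniform on bounded subsets of $C^N$, so it applies in both variables of $k$. Hence $K$ is congruent over $\mathbb R$ to a matrix that tends to the matrix of $B$ on $\mathcal L$. □

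## 4. Prototype-dependent widths

**Theorem 1.** *Let $a>0$ be a $C^\infty$ function on $O$, and let $\beta>0$. The kernel $e^{-\beta a(y)|x-y|^2}$ is unisolvent on $O$ if and only if $a$ is constant.*

**Proof.** The constant case is Micchelli's theorem. Conversely, assume unisolvence. It suffices to show that the restriction of $a$ to any plane has zero gradient at any given point.

*Step 1: normal form.* Take this point as the origin of $\mathbb C$. After a dilation and a rotation, $\beta=a(0)=1$ and $\gamma=[1,0]a$ is real. We must show that $\gamma=0$. Up to positive factors,
$$k=\exp\big(\bar xU+x\bar U+|x|^2V\big),\qquad U=a(y)\,y,\quad V=1-a(y).$$
Therefore
$$[0,j]_xk=U^j/j!,\qquad[1,1]_xk=|U|^2+V,\qquad[1,2]_xk=U(|U|^2/2+V).$$
Write ≡ for equality of Taylor series modulo multiples of $y\bar y$. Then $U\equiv y+\gamma y^2+\cdots$ is a series in $y$ alone, and $|U|^2\equiv0$. So there are coefficients $b_j$, with $b_0=0$ and $b_1=-\gamma$, such that
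$$V\equiv\sum_j(b_jU^j+\bar b_j\bar U^j).$$

Let $\mathcal H_n$ be spanned by $[j,0]$ and $[0,j]$ for $j<n$. On $\mathcal H_n$, with or without the extra functional $\operatorname{Re}[n,0]$, the form $B$ is block triangular with positive definite diagonal blocks. By Lemmas 1 and 2, $\det K>0$ for all finite sets near 0.

Let $B_n$ be the Schur complement of $B$ with respect to $\mathcal H_n$. Thus $B_n(\lambda,\mu)=\mu(R_\lambda)$, where $R_\lambda$ is $\lambda_xk$ minus the combination of the $U^j$ and $\bar U^j$, $j<n$, that has the same values on $\mathcal H_n$. For $n\ge2$,
$$R_{[0,j]}=\frac{U^j}{j!}\ \ (j\ge n),\qquad R_{[1,1]}\equiv\sum_{j\ge n}(b_jU^j+\bar b_j\bar U^j),\qquad R_{[1,2]}\equiv\sum_{j\ge n}b_{j-1}U^j.\tag{2}$$
Put $\nu=[1,1]$ and $E=B_n(\nu,\nu)$. The number $E$ does not depend on $n\ge2$, and
$$V=-\gamma(U+\bar U)+b_2y^2+\bar b_2\bar y^2+(E-1)|y|^2+O(|y|^3).$$

*Step 2: $E>0$.* Take the triangle of Lemma 2 with $\psi(z)=z+\bar\alpha\bar z$, $|\alpha|<1$, and add the origin. The mean of $f$ over the triangle, minus $f(0)$, equals $\varepsilon^2\mu(f)+O(\varepsilon^3)$, where
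$$\mu=(1+|\alpha|^2)\nu+2\bar\alpha[2,0]+2\alpha[0,2].$$
The proof of Lemma 2, applied to $\mathcal H_2+\mathbb R\mu$, gives
$$0\le B_2(\mu,\mu)=E+4\operatorname{Re}(\bar\alpha b_2)+O(|\alpha|^2).$$
So $E\ge0$, and $E=0$ implies $b_2=0$.

Suppose that $E=0$. Put $x=it$, $y=is$, and use the increasing coordinate $\sigma=2s\,a(is)$. Then
$$k=\exp\big(t\sigma-t^2\sigma^2/4+t^2O(\sigma^3)\big).$$
The matrix of Taylor coefficients in $(t,\sigma)$ is triangular, with diagonal $1,1,\frac14,-\frac1{12},\dots$ Taking divided differences shows that $\det K<0$ for four points of this axis close to 0, a contradiction.

*Step 3: decay of $b_n$.* For $n\ge3$, apply Lemma 2 with $N=2n$ and $\psi(z)=\tau z+\bar\alpha\bar z^{n-1}$, $|\tau|=1$. Setting $\bar z=0$ in the Taylor series of $f\circ\psi$ amounts to substituting $(\tau z,\alpha z^{n-1})$ for $(z,\bar z)$ in that of $f$. So $\mathcal L=\mathcal H_n+\mathbb R\mu$, where
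$$\mu=\tau^n[n,0]+\bar\tau^n[0,n]+\theta\nu$$
and $\theta=2\operatorname{Re}(\tau\alpha)$ is an arbitrary real number. By (2),
$$0\le B_n(\mu,\mu)=2/n!+2\theta\operatorname{Re}(\tau^nb_n)+\theta^2E.$$
As τ and θ are arbitrary,
$$|b_n|^2\le2E/n!.\tag{3}$$

*Step 4: a negative determinant.* Suppose that $\gamma\ne0$. For $n\ge4$, take $N=2n+2$, $\theta=n\gamma/2$ and
$$\psi(z)=z+(\bar z^{n-1}+\theta\bar z^n)/\sqrt{n!}.$$
Put $e_0=\sqrt{n!}\,[n,0]$ and $e_1=\sqrt{n!}\,[n+1,0]$. The same substitution shows that $\mathcal L$ is spanned by $\mathcal H_n$ and
$$\lambda_1=\operatorname{Re}e_0+\nu,\qquad\lambda_2=\operatorname{Im}e_0,\qquad\lambda_3=\zeta+\theta\nu,\qquad\text{where }\zeta=\operatorname{Re}(e_1+[2,1]).$$
In the matrix $(B_n(\lambda_i,\lambda_j))$, subtract $n\gamma$ times the first column from the third. The functional of the third column becomes
$$\zeta'-\theta\nu,\qquad\text{where }\zeta'=\operatorname{Re}(e_1-n\gamma e_0+[2,1]).$$

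The functional $e_1-n\gamma e_0$ vanishes on $U^n$ and equals $\sqrt{n!}$ on $U^{n+1}$. Moreover, the Taylor coefficients of $R_{[1,1]}$ and $R_{[1,2]}$ up to order three do not depend on $n\ge4$. Hence (2) and (3) give, for $\mu\in\{\lambda_1,\lambda_2,\nu,\zeta'\}$,
$$B_n(\lambda,\mu)=O(1)\quad(\lambda\in\{\lambda_1,\lambda_2,\nu\}),\qquad B_n(\zeta,\mu)=O(\sqrt n).$$
The determinant of $B_n$ on $(\lambda_1,\lambda_2,\nu)$ equals that on $(\operatorname{Re}e_0,\operatorname{Im}e_0,\nu)$. The latter matrix is triangular, with diagonal $\frac12,\frac12,E$. By linearity in the third row and the third column,
$$\det(B_n(\lambda_i,\lambda_j))=-\theta^2E/4+O(n^{3/2})=-n^2\gamma^2E/16+O(n^{3/2}).$$
This is negative for large $n$. Lemma 2 then gives $\det K<0$, contrary to Step 1. □

## 5. Bregman divergences and displaced centers

We use the formula of Harish-Chandra (1957) and Itzykson and Zuber (1980):
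$$\det(e^{t_is_j})_{i,j\le n}=\frac{\prod_{i<j}(t_j-t_i)(s_j-s_i)}{1!\,2!\cdots(n-1)!}\int_{U(n)}\exp\Big(\sum_{i,j}t_is_j|W_{ij}|^2\Big)dW,\tag{4}$$
where $dW$ is the Haar probability on the unitary group. The matrix $(|W_{ij}|^2)$ is doubly stochastic. So, if all variables lie in a fixed bounded interval, changing one $t_i$ and one $s_j$ changes the integral by a factor bounded independently of $n$.

**Theorem 2.** *Let $T:O\to\mathbb R^d$ be of class $C^1$. The kernel $e^{\langle x,T(y)\rangle}$ is unisolvent on $O$ if and only if $T(y)=Ay+b$, with $A$ symmetric and positive definite.*

**Proof.** For such $T$, the kernel is a Gaussian up to positive factors. For the converse, suppose first that $O$ is a disc of the plane.

*Step 1: signs.* Lemma 1 with $m=2$ shows that $\langle x-y,T(x)-T(y)\rangle$ has a constant non-zero sign for $x\ne y$. Thus $T$ is injective, and the symmetric part of its derivative $DT$ is semidefinite, so $\det DT\ge0$. By invariance of domain and Sard's theorem, the open set $O_+=\{\det DT>0\}$ is not empty.

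Let $e_1,e_2$ be the coordinate vectors. For $x\in O_+$, the points $x$, $x+\varepsilon e_1$, $x+\varepsilon e_2$ give $\det K=\varepsilon^4(\det DT(x)+o(1))$ up to a positive factor. Collinear triples therefore also have $\det K>0$. By (4), the constant sign above is positive. Collinear sets of any size then have $\det K>0$, and so do all finite sets.

*Step 2: along a segment of $O_+$ with direction $v$, the function $\langle T,v\rangle$ is affine.* Place the segment on the first axis. Suppose that the increasing function $s(t)=T_1(t,0)$ is not affine, and write $s[t,t']$ for its difference quotients. We can choose $t_1\ne t_2$ with $s'(t_1),s'(t_2)>0$, and an interval not containing them on which $s[t_2,t]/s[t_1,t]\ge\rho>1$. Take $t_3,\dots,t_m$ in that interval, and put $x_l=(t_l,0)$.

For $j=1,2$, let $\nu_j=DT(x_j)^{-1}e_2$. Its second coordinate is $s'(t_j)/\det DT(x_j)>0$. The sum in (1) depends on $y$ only through $T_1(y)$. Hence the derivative of $k_\chi(x,\cdot)$ at $x_j$ in the direction $\nu_j$ is
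$$\langle x,e_2\rangle\,e^{\langle x,T(x_j)\rangle}.\tag{5}$$

Add the two points $y_i=x_i+\varepsilon(e_1+\alpha_i\nu_i)$. The kernel $k_\chi$ is a smooth function of $(x,T(y))$ that vanishes when either argument is a prototype. So $k_\chi(y_i,y_j)=\varepsilon^2M_{ij}+o(\varepsilon^2)$, and (5) gives
$$M_{ij}=P_{ij}+\alpha_iQ_{ij}+\alpha_i\alpha_jE_{ij},\qquad E_{ij}=\langle\nu_i,e_2\rangle e^{t_is(t_j)}>0.$$
Here $P$ and $Q$ do not depend on the $\alpha_i$, and $E$ does not depend on $m$ either. By Step 1, $M$ has non-negative principal minors.

The number $P_{ij}$ is the mixed derivative of $k_\chi$ along the axis, which (4) evaluates as
$$P_{ij}=\omega_i\omega_jr_jH_{ij},\qquad\omega_i=\prod_{l\ne i}(t_i-t_l),\qquad r_j=s'(t_j)\prod_{l\ne j}s[t_j,t_l].$$
The four numbers $H_{ij}$ are positive, and their ratios are bounded as $m\to\infty$. Put $p_{ij}=P_{ij}/\sqrt{P_{ii}P_{jj}}$. Since $r_2/r_1\to\infty$, we have $|p_{12}|\to\infty$ and $p_{21}\to0$.

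Set $\alpha_i=a_i\sqrt{P_{ii}}$ and divide $M_{ij}$ by $\sqrt{P_{ii}P_{jj}}$. The entries take the form
$$p_{ij}+a_iq_{ij}+a_ia_jE_{ij}.$$
The diagonal entries are non-negative for all $a_i$. So $q_{ii}^2\le4E_{ii}$, and these entries are bounded for $|a_i|\le1$. Each of the inequalities
$$|p_{12}+a_1q_{12}|\ge|p_{12}|,\qquad|q_{21}+a_1E_{21}|\ge E_{21}/2$$
fails for at most one $a_1\in\{-1,0,1\}$. Choose $a_1$ satisfying both. For large $m$, the sign of the $(1,2)$ entry does not depend on $a_2=\pm1$, whereas that of the $(2,1)$ entry does. Choose $a_2$ so that these signs agree. The product of the two entries then tends to $+\infty$, and $\det M<0$, a contradiction.

*Step 3: $T$ is locally affine on $O_+$.* By Step 2, the symmetric part of $DT$ is positive definite on $O_+$. Also $\partial_v^2\langle T,v\rangle=0$ for all $v$, in the sense of distributions, that is,
$$\partial_{11}T_1=\partial_{22}T_2=2\partial_{12}T_1+\partial_{11}T_2=2\partial_{12}T_2+\partial_{22}T_1=0.$$
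Differentiating these equations shows that all third derivatives vanish. In particular, $T$ is smooth on $O_+$.

Take a point of $O_+$ as origin, with $T(0)=0$, in linear coordinates for which the symmetric part of $DT(0)$ is the identity. In complex notation, $T(y)=\eta y+O(|y|^2)$ with $\operatorname{Re}\eta=1$, and $[0,j]_xk=(T/2)^j/j!$. Apply Lemma 2 with $\psi(z)=z$ and $N=2n$. The form $B$ is block triangular. Its blocks of order $j<n$ have positive determinant, and the last block is a positive multiple of $\operatorname{Re}\eta^n$. Thus $\operatorname{Re}\eta^n\ge0$ for all $n$, so η is real.

Therefore $DT$ is symmetric on $O_+$. The tensor $\partial_{ij}T_l$ is then symmetric in all three indices, and the four equations above make it zero.

*Step 4: conclusion.* The continuous matrix $DT$ is locally constant on $O_+$. So a component of $O_+$ is both open and closed in the disc, which settles the planar case.

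In general, apply this case to every planar section of a ball in $O$, with $T$ replaced by its orthogonal projection on the direction of the section. We find that $DT$ is symmetric and positive definite, and that $T$ is affine along all segments of the ball. Hence $T$ is affine on each ball, and so on $O$. □

**Corollary 1.** *Fix any $\beta>0$.*

*(i) Let $F\in C^2(O)$, and let $\delta(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$ be its Bregman divergence. Then $e^{-\beta\delta}$ is unisolvent on $O$ if and only if $F$ is a strictly convex quadratic polynomial.*

*(ii) For $T\in C^1$, the Gaussian kernel with displaced centers $e^{-\beta|x-T(y)|^2}$ is unisolvent on $O$ if and only if $T$ is affine with a symmetric positive definite linear part.*

**Proof.** Apply Theorem 2 to $\beta\nabla F$ and to $2\beta T$. □

## 6. Size of singular sets as a function of β

### 6.1. Order of asymmetry

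**Definition 2.** A dissimilarity δ on $O$ is *regular* if it is real-analytic on $O\times O$, zero on the diagonal and positive elsewhere, and if the Hessian of $\delta(x,\cdot)$ at $x$ is positive definite for every $x$.

Let $\delta_\pm(x,y)=(\delta(x,y)\pm\delta(y,x))/2$. If δ is regular and not symmetric, there is a unique integer $q$ such that
$$\delta_-(x+v,x)=\Theta_x(v)+O(|v|^{q+1}),$$
where $\Theta_x$ is a homogeneous polynomial of degree $q$ that is non-zero for a dense set of points $x$. We call $q$ the *order of asymmetry*. Since $\delta_-$ is antisymmetric and $\delta=O(|x-y|^2)$, the order is odd and at least 3.

**Theorem 3.** *Let δ be regular and not symmetric, with order of asymmetry $q$. Let $\Omega\subset O$ be compact with non-empty interior. Let $m^*(\beta)$ be the least size of a subset of Ω that is singular at β. There are constants $c,C>0$, depending on δ and Ω, such that for all large β,*
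$$c\,\beta^{1-2/q}\le m^*(\beta)\le C\,\beta^{1-2/q}.$$
*Consequently, the supremum of the values of β at which some set of at most $m$ points of Ω is singular has order $m^{q/(q-2)}$ as $m\to\infty$.*

### 6.2. Construction of small singular sets

We place points on a small loop and construct a vector whose signs are all reversed by $K$. The link between sign reversal and principal minors is due to Fiedler and Pták (1962). The idea that asymmetry accumulates around a ring is familiar from Hatano and Nelson (1996).

**Proof of the upper bound.**

*Step 1: the loop.* Take as origin an interior point of Ω at which $\Theta\ne0$. Choose a plane on which $\Theta\ne0$, with coordinates in which the quadratic part of δ is $|x-y|^2$.

Let γ be a 1-periodic analytic parametrization of the unit circle. We choose its speed to be proportional to $(1+\varepsilon\Theta(e))^{1/(q-1)}$, where $e$ is the unit tangent and $\varepsilon>0$ is small. Since Θ is odd, $\int_0^1\Theta(\gamma')\,dt$ is a positive multiple of the mean of $\Theta(e)^2$, and so is non-zero. Put
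$$\sigma(s,t)=\rho^{-2}\delta_+(\rho\gamma(s),\rho\gamma(t)),\qquad\tau(s,t)=\rho^{-q}\delta_-(\rho\gamma(s),\rho\gamma(t)).$$
These functions are holomorphic for $s,t$ in a strip and ρ near 0. For $\rho=0$ and real $s,t$, they equal $|\gamma(s)-\gamma(t)|^2$ and $\Theta(\gamma(s)-\gamma(t))$. On the loop $\rho\gamma$, the kernel is
$$e^{-\lambda\sigma-\kappa\tau},\qquad\lambda=\beta\rho^2,\quad\kappa=\beta\rho^q.$$

*Step 2: the phase.* For small $\eta>0$, put
$$S(t)=\int_0^t\partial_2\sigma(u-i\eta,u)\,du=S_1(t)+iS_2(t),$$
where $S_1$ and $S_2$ are holomorphic and real on $\mathbb R$. Then
$$S(s+i\eta)-\sigma(s,s+i\eta)=C_0-S_1(s)+iS_2(s).\tag{6}$$
Indeed, since σ is symmetric, both sides have derivative $-\partial_2\sigma(s+i\eta,s)$. Setting $s=-i\eta/2$ shows that $C_0$ is real. Comparing increments over a period in (6) shows that $S_1$ is periodic. Let ω be the increment of $S_2$ over a period.

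Fix η so small that the following hold uniformly for small ρ.

(a) $\operatorname{Re}S_2'\ge c>0$ on $|\operatorname{Im}t|\le\eta$. This is possible because $S_2'=-\eta\,\partial_1\partial_2\sigma(t,t)+O(\eta^3)$.

(b) For real $s$, let $f_s(u)=S(u+i\eta)-\sigma(s,u+i\eta)$. Then $\operatorname{Re}f_s$ has a unique maximum on $\mathbb R/\mathbb Z$, at $u=s$, and it is non-degenerate. Indeed, $f_s'(s)=0$, and $\operatorname{Re}f_s$ is $C^2$-close to $-|\gamma(s)-\gamma(u)|^2$.

(c) $\operatorname{Im}\int_0^1\tau(s,s+i\eta)\,ds\ne0$. Indeed, at $\rho=0$ the integrand is $(-i\eta)^q\Theta(\gamma')+O(\eta^{q+1})$, and $q$ is odd.

*Step 3: the amplitude.* For a real trigonometric polynomial $b$, put
$$A(s)=(-f_s''(s))^{-1/2}\exp\big(b(s+i\eta)-\kappa\tau(s,s+i\eta)\big).$$
The map $b\mapsto\operatorname{Im}b(\cdot+i\eta)$ multiplies the $l$-th Fourier coefficient by $i\sinh(2\pi l\eta)$. Its range therefore consists of all real trigonometric polynomials of mean zero.

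At $\rho=0$, use (c) to choose $\kappa=\kappa_0>0$ so that the mean of a continuous argument of $A$ is an odd multiple of π. Then choose $b$ so that this argument stays within $\pi/4$ of its mean. Thus $\operatorname{Re}A\le-c<0$ for $(\rho,\kappa)$ near $(0,\kappa_0)$.

*Step 4: sign reversal.* For large β, the intermediate value theorem gives $\rho=(1+o(1))(\kappa_0/\beta)^{1/q}$ such that $m=\lambda\omega/\pi$ is an even integer. Then $\kappa\to\kappa_0$, and both λ and $m$ have order $\beta^{1-2/q}$. For $1\le j\le m$, define $t_j$ and $w_j$ by
$$\lambda S_2(t_j)=\pi j,\qquad w_j=(-1)^je^{\lambda S_1(t_j)+b(t_j)}/S_2'(t_j).$$
Poisson's formula in the variable $\lambda S_2(t)$ gives
$$\sum_jw_je^{-\lambda\sigma(s,t_j)-\kappa\tau(s,t_j)}=\frac{2\lambda}\pi\operatorname{Re}\sum_{l=1,3,5,\dots}\int_0^1e^{\lambda(S_1+ilS_2)(t)+b(t)-\lambda\sigma(s,t)-\kappa\tau(s,t)}\,dt.$$
The integrands are periodic, so we may move the contour to $\operatorname{Im}t=\eta$. By (a), the terms with $l\ge3$ gain a factor $e^{-c(l-1)\lambda}$ there. By (b), Laplace's method applies to the term $l=1$. Using (6), the sum is a positive multiple of
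$$\operatorname{Re}\big(e^{i\lambda S_2(s)}A(s)\big)+o(1),$$
uniformly in $s$. For the points $\rho\gamma(t_j)$, we thus have $w_j(Kw)_j<0$ for every $j$.

Hence $(K+D)w=0$ for some positive diagonal matrix $D$. Now $\det(K+D)$ is a combination, with positive coefficients, of 1 and the principal minors of $K$. So some subset of $m'\le m$ points has $\det K<0$.

On the other hand, fix a ball in Ω around the origin. It contains $m'$ points of a planar grid whose mutual dissimilarities are at least $c/m$. Since $\beta/m\ge c\beta^{2/q}$, their matrix is diagonally dominant for large β, and its determinant is positive. Lemma 1 gives a singular set of $m'$ points. □

### 6.3. Invertibility below the threshold

We show that the symmetric part $e^{-\beta\delta_+}\cosh(\beta\delta_-)$ of the kernel is positive definite on all sets of fewer than $c\beta^{1-2/q}$ points. Put
$$v=x-y,\qquad g(v)=e^{-\beta|v|^2},\qquad t=\langle x,y\rangle,\qquad p=1/(1-t),$$
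$$L=e^{-\beta\delta_+}\cosh(\beta\delta_-)/g.$$
Here $g$ without an argument means $g(v)$. The relations $\preceq$ and $\prec$, the radius $r$, and Lemmas 4 and 5 are given in the Appendix.

**Lemma 3.** *Let κ be small enough and β large enough, in terms of $d$ and $q$. Suppose that, on the unit polydisc of $\mathbb C^{2d}$,*
$$\delta_+=v^TQv+R,\qquad\delta_-=\sum_{|\alpha|=q}v^\alpha R_\alpha,$$
*where $Q\ge4I$, the functions $R$ and $R_\alpha$ are holomorphic and real at real points, and $\sup|R|$, $\sup|\delta_-|$ and $\sum_\alpha\sup|R_\alpha|$ are at most κ. Then, on any set of $m\le\beta^{1-2/q}$ points of the ball $|x|\le r$,*
$$L\succeq\tfrac18\det(Q-3I)^{-1/2}\,e^{-\kappa\beta}\,g(v)^2g(x)g(y).$$

**Proof.** Write
$$L=e^{-\beta v^T(Q-3I)v}\cdot\big(g\cosh(\beta\delta_-)\big)\cdot\big(ge^{-\beta R}\big).$$
We bound the three factors from below and multiply the bounds. Comparing Fourier transforms shows that the first factor is $\succeq\det(Q-3I)^{-1/2}g$.

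For the second factor, apply Lemma 5 to $(1-2t)e^{2\beta t}$, whose coefficients are $(1-n/\beta)(2\beta)^n/n!$. Since $g=g(x)g(y)e^{2\beta t}$, we get $tg\preceq g/2$. Hence $t^ng\preceq2^{-n}g$, then $pg\preceq2g$, and finally $p^ng\preceq2^ng$.

We now bound $\delta_-^n\,g$ in two ways. The first uses (8) for $\delta_-$ itself. The second expands $\delta_-^n$, and uses (8) for the $R_\alpha$ and Lemma 4 for the powers of $v$. Together they give
$$\frac{\beta^n\delta_-^n}{n!}\,g\prec\varepsilon_n^n\,g,\qquad\varepsilon_n=\frac{2e\kappa\beta}n\min\Big\{1,\Big(\frac{C(m+qn)}\beta\Big)^{q/2}\Big\}.$$
Since $\beta(m/\beta)^{q/2}\le1$, we have $\varepsilon_n\le C'\kappa\le1/3$ for all $n\ge1$. Thus $g\cosh(\beta\delta_-)\succeq g/2$.

The third factor equals
$$e^{-\kappa\beta}g(x)g(y)\,h(t)\,e^{\beta(\kappa p-R)},\qquad h(t)=\exp\Big(2\beta t-\frac{\kappa\beta t}{1-t}\Big).$$
By (8), $\kappa p-R\succeq0$, so $e^{\beta(\kappa p-R)}\succeq1$. The coefficients of $h$ satisfy $h_0=1$ and
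$$(n+1)h_{n+1}=\beta\Big(2h_n-\kappa\sum_{j=0}^n(j+1)h_{n-j}\Big).$$
For $\kappa\le1/4$ and $n+1\le\beta/2$, induction gives $(n+1)h_{n+1}\ge\beta h_n$. Indeed, the earlier cases give $0<h_{n-j}\le2^{-j}h_n$, so the sum is at most $4h_n$. Lemma 5 now yields $h(t)\succeq1/4$. □

**Proof of the lower bound in Theorem 3.**

*Step 1: rescaling.* Choose a compact neighborhood $\Omega'\subset O$ of Ω. Multiply δ by a constant so that $\delta\ge4|v|^2$ on $\Omega'\times\Omega'$. Then replace δ by $\rho^{-2}\delta(\rho x,\rho y)$ and dilate the domains accordingly. These operations only multiply β by a constant.

By Taylor's formula, for a small fixed ρ the hypotheses of Lemma 3 hold about every point $z$ within distance $r$ of Ω. The matrices $Q$ are bounded, and κ can be taken as small as we wish. We require $\kappa\le r^2/8$. Let $\chi\subset\Omega$ have $m\le\beta^{1-2/q}$ points.

*Step 2: localization.* Take a Gevrey cutoff φ that is supported in $|x|<r$, equals 1 on $|x|\le r/2$, and satisfies $|\partial^\alpha\varphi|\le C^{|\alpha|}\alpha!^2$. Put
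$$W_j(x,y)=\int(\varphi g^j)(x-z)\,(\varphi g^j)(y-z)\,dz,\qquad j=2,3.$$
Apply Lemma 3 about $z$, multiply by $(\varphi g^2)(x-z)(\varphi g^2)(y-z)$, and integrate over $z$. On χ we obtain
$$LW_2\succeq c\,e^{-\kappa\beta}g^2W_3.$$
Without the cutoff, $W_j$ would equal $(\pi/2j\beta)^{d/2}g^{j/2}$. Therefore
$$e^{-\beta\delta_+}\cosh(\beta\delta_-)=Lg\succeq c'e^{-\kappa\beta}g^{7/2}-\mathcal E,\tag{7}$$
where $\mathcal E$ collects the terms that contain a factor $1-\varphi$.

On the complex $1/\beta$-neighborhood of $\Omega'\times\Omega'$, the kernels $L$ and $g$ are bounded uniformly in β. Also $|g(u+\zeta)|^2\le Cg(u)$ for real $u$ and complex $|\zeta|\le1/\beta$, and $g\le e^{-\beta r^2/4}$ on the support of $1-\varphi$. Cauchy's estimates and Leibniz's rule thus give, on $\Omega'\times\Omega'$,
$$|\partial^\alpha\mathcal E|\le e^{-\beta r^2/4}\beta^{C(|\alpha|+1)},\qquad|\alpha|\le\beta.$$

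*Step 3: the error is negligible.* Multiply $\mathcal E$ by a Gevrey cutoff that equals 1 on $\Omega\times\Omega$ and is supported in $\Omega'\times\Omega'$. This preserves the derivative bounds. For $\ell=C_1m$, with $C_1$ a large fixed integer, the Fourier transform of the product is bounded by
$$e^{-\beta r^2/4}\beta^{Cm}(1+|\xi|)^{-\ell}(1+|\xi'|)^{-\ell}.$$
Let $w\ne0$ be a real vector, and let $\hat w$ and $J$ be as in Lemma 4. Summing (10) over dyadic shells gives
$$\int|\hat w|(1+|\xi|)^{-\ell}\,d\xi\le C^mJ(1)^{1/2}.$$
The quadratic form of $\mathcal E$ at $w$ is therefore at most $e^{-\beta r^2/4}\beta^{Cm}J(1)$. That of $g^{7/2}$ is at least $c\beta^{-d/2}J(1)$. By (7),
$$w^TKw\ge\big(c\,\beta^{-d/2}e^{-\beta r^2/8}-\beta^{Cm}e^{-\beta r^2/4}\big)J(1).$$
Here $J(1)>0$ because the points are distinct, and $m\ln\beta=o(\beta)$. Thus $w^TKw>0$ for large β, and $K$ is invertible. □

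**Corollary 2.** *Let δ be regular, and let $\Omega\subset O$ be compact with non-empty interior. Then $e^{-\beta\delta}$ is unisolvent on Ω for every $\beta>0$ if and only if $\delta(x,y)=\|\Phi(x)-\Phi(y)\|^2$ for some map Φ from Ω to a Hilbert space.*

**Proof.** If unisolvence holds for every β, then δ is symmetric by Theorem 3. Each matrix $K$ tends to $I$ as $\beta\to\infty$ and is never singular, so it is positive definite for all β. By Schoenberg (1938), positive semidefiniteness for all β is equivalent to the existence of Φ. The converse is Micchelli's theorem. □

## 7. Examples

### 7.1. Statistical divergences

The Kullback–Leibler divergence of a regular exponential family is a Bregman divergence (Banerjee, Merugu, Dhillon, & Ghosh, 2005). Corollary 1 applies, for instance, to histograms with at least three bins. For each β, every non-empty open set of such histograms contains a singular set.

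For an analytic non-quadratic generator with positive definite Hessian, $\Theta_x(v)=-\partial_v^3F(x)/12$, so $q=3$. The smallest singular sets then have of the order of $\beta^{1/3}$ points. The same holds for Gaussians with a non-constant analytic width.

### 7.2. Affinely invariant patterns

Courrieu (2005) compares patterns by $\delta(X,Y)=\inf_T\|XT-Y\|^2$, where $T$ ranges over affine transformations. Parametrize affine classes by an analytic chart of dimension at least two. Represent the class $y$ by a centered pattern whose coordinate columns are orthogonal with squared length $a(y)$, and let $P_y$ be the projector on their span. Then
$$\delta=\tfrac12a(y)\|P_x-P_y\|^2.$$
If $a$ is analytic and not constant, δ is regular with $q=3$, and the threshold on β has order $m^3$. If $a$ is constant, every β is admissible. Thus whitening the patterns removes all conditions on β.

### 7.3. Role of the hypotheses

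In dimension one, (4) shows that $e^{xT(y)}$ is unisolvent for every strictly increasing $T$. So Theorems 2 and 3 require $d\ge2$.

In Corollary 2, analyticity cannot be weakened to $C^\infty$. Let $b(u)=\int\hat b(\xi)e^{iu\xi}d\xi$ be a non-zero, non-negative smooth function with compact support in $(0,\infty)$, and put
$$\psi(u)=2\int(1-\cos u\xi)\,|\hat b(\xi)|\,d\xi.$$
Both $\psi(u)$ and $\psi(u)+b(u)+b(-u)$ are integrals of $1-\cos u\xi$ against positive measures, hence squared Hilbert distances. For the asymmetric $C^\infty$ dissimilarity $\delta=|v|^2+\psi(v_1)+b(v_1)$, the symmetric part of $e^{-\beta\delta}$ is therefore the average of two strictly positive definite kernels. So $e^{-\beta\delta}$ is unisolvent for every β.

## 8. Conclusion

In dimension at least two, the unconditional solvability of Gaussian interpolation is destroyed, at every β, by any smooth variation of the width, by any non-affine $C^1$ displacement of the centers, and by any non-quadratic $C^2$ Bregman generator. For regular asymmetric dissimilarities, a guarantee free of spacing constraints nevertheless remains, and its exact order is set by the order of the asymmetry. These are worst-case statements, which do not say how often randomly drawn prototypes come close to a singular set. We also leave open the extension of Theorem 1 to full covariance matrices depending on the center, a case that Theorem 3 covers only for analytic dependence and large β.

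## Appendix. Comparison of kernel matrices

Fix a set χ of $m$ points. For real kernels, write $P\preceq P'$ if $P'-P$ is symmetric and positive semidefinite on χ. A number stands for a constant kernel. Write $E\prec P$ if $\begin{pmatrix}P&E\\E^T&P\end{pmatrix}$ is positive semidefinite on χ, that is, if $P\succeq0$ and
$$|w^TEw'|^2\le(w^TPw)(w'^TPw')\quad\text{for all }w,w'.$$
For symmetric $E$, this implies $-P\preceq E\preceq P$. Both kinds of relations can be added. By Schur's product theorem, relations $\prec$ can be multiplied pointwise, and so can relations $\preceq$ between positive semidefinite kernels.

Let $F$ be holomorphic on the unit polydisc of $\mathbb C^{2d}$ and real at real points, and let χ lie in the open unit ball. Then
$$F\prec(\sup|F|)\,p.\tag{8}$$
Indeed, by Parseval's identity the matrix of Taylor coefficients of $F$ has norm at most $\sup|F|$, and $\sum_\alpha x^\alpha y^\alpha\preceq p$.

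We also use an elementary form of the power sum inequalities of Turán (1984). If $|z_j|\le1$, then for any complex $w_j$,
$$\Big|\sum_{j=1}^mw_jz_j^n\Big|\le3^n\max_{0\le l<m}\Big|\sum_{j=1}^mw_jz_j^l\Big|.\tag{9}$$
To see this, interpolate $z^n$ at the $z_j$ by Newton's formula. The $l$-th divided difference has modulus at most $\binom nl$, and the moduli of the coefficients of $\prod_{j\le l}(z-z_j)$ sum to at most $2^l$.

The next lemma is akin to the Bernstein inequalities of Erdélyi (2006) for sums of Gaussians.

**Lemma 4.** *Let $\hat w(\xi)=\sum_jw_je^{i\langle x_j,\xi\rangle}$ and $J(R)=\int_{|\xi|\le R}|\hat w|^2$. There are constants $D$ and $C$, depending only on $d$, such that*
$$J(2R)\le D^mJ(R),\tag{10}$$
*and $v^\alpha g\prec(C(m+n)/\beta)^{n/2}g$ whenever $|\alpha|=n\ge1$.*

**Proof.** Apply (9) with $z_j=e^{i\langle x_j,\xi\rangle/2m}$, coefficients $w_jz_j$, and exponent $2m-1$. This gives
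$$|\hat w(\xi)|\le9^m\max_{1\le l\le m}|\hat w(l\xi/2m)|.$$
Hence $J(2R)\le81^mm(2m)^dJ(R)$, which is (10).

Integrating (10) over the level sets of a Gaussian gives
$$\int e^{-|\xi|^2/16\beta}|\hat w|^2\le D^m\int e^{-|\xi|^2/4\beta}|\hat w|^2.$$
So, under the probability proportional to $\hat g|\hat w|^2$, the function $e^{3|\xi|^2/16\beta}$ has mean at most $D^m$. Consequently $|\xi|^n$ has mean at most $(C\beta(m+n))^{n/2}$.

By a shift of contour, the Fourier transform of $v^\alpha g$ is $\hat g(\xi)$ times the mean of $(Z-i\xi/2\beta)^\alpha$, where $Z$ is a centered normal vector of covariance $I/2\beta$. Its modulus is thus at most $\hat g(\xi)\,(C\sqrt{n/\beta}+|\xi|/\beta)^n$. Fourier inversion and the Cauchy–Schwarz inequality complete the proof. □

**Lemma 5.** *Define $r>0$ by $18dr^2=e^{-6}$. Let χ lie in the ball $|x|\le r$, with $1\le m\le\beta r^2$. Let $h=\sum h_nt^n$ be holomorphic on the unit disc, with real coefficients. If $|h|\le e^{2\beta}$ on $|t|=1/2$, and $h_n\ge\beta^n/(2\,n!)$ for $n\le\beta/2$, then $h(\langle x,y\rangle)\succeq1/4$.*

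**Proof.** With $du$ the uniform probability on the unit sphere of $\mathbb C^d$, put
$$M_n=\sum_{i,j}w_iw_j\langle x_i,x_j\rangle^n=\binom{n+d-1}n\int\Big|\sum_jw_j\langle x_j,u\rangle^n\Big|^2du,$$
and let $H=\sum_{l<m}r^{-2l}M_l$. The binomial coefficient lies between 1 and $d^n$. So (9), with $z_j=\langle x_j,u\rangle/r$, gives $0\le M_n\le(9dr^2)^nH$.

For $l<m$ we have $h_l\ge r^{-2l}/2$, and for all $n$ we have $|h_n|\le2^ne^{2\beta}$. Therefore
$$\sum_nh_nM_n\ge\frac H2-e^{2\beta}H\sum_{n>\beta/2}e^{-6n}\ge\frac H4\ge\frac{M_0}4.\qquad\square$$
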